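\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}

\title{Projecting Markov Random Fields at the Cost of a Network Flow,\\ up to the Sharp Fast-Mixing Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov random field that is hard to sample can be replaced by the nearest one on which Gibbs sampling provably mixes fast. Liu and Domke showed that this holds inside a spectral-norm ball of radius one, and projected onto the ball by repeated singular value decompositions. This paper sharpens both parts of their result. For maximum degree $\Delta\ge3$, with arbitrary alphabets and univariate terms, Gibbs sampling mixes in $O(n\log n)$ steps at every radius below $\frac{\Delta}{2}\ln\frac{\Delta}{\Delta-2}$, and can take exponential time at every larger radius. Further, on arbitrary graphs with bounded alphabets, high-accuracy Euclidean projection onto the ball is equivalent to minimum-cost flow up to polylogarithmic factors. Projection therefore takes deterministic almost-linear time, and nearly linear time given a recently announced randomized flow algorithm.
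\end{abstract}

\section{Introduction}

Marginals of a Markov random field (MRF) must usually be approximated. Variational methods substitute a simpler distribution and accept a bias. Gibbs sampling keeps the distribution, but may need exponentially many steps. Domke and Liu \cite{DL13} combined the two ideas for Ising models: move the parameters to the closest point of a set where Gibbs sampling is known to be fast, and sample there. Such sets were later used for maximum likelihood learning \cite{D15}.

The starting point of this paper is the extension to general pairwise MRFs by Liu and Domke \cite{LD14}. They bound the dependency matrix by a convex function of the parameters, conclude that mixing is fast when a norm of the bound is below one, and give a dual algorithm for Euclidean projection. Two difficulties remain. Their experiments work better with a radius above one, and the radius that can be guaranteed is left undetermined. Also, the spectral norm, which gives the largest set, costs them a singular value decomposition of an $n\times n$ matrix per iteration. For speed they turn to the smaller $\infty$-norm ball.

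Much has since been learned about mixing. For Ising models with couplings at most $\beta$, the threshold is $(\Delta-1)\tanh\beta=1$ \cite{MS13,CLV21}, with refinements for uniform couplings in terms of adjacency and non-backtracking spectra \cite{E24}. Other conditions exploit the signs of the couplings \cite{EKZ22}. In particular, Guo, Spielman and Zhang \cite{GSZ26} obtain a spectral gap when the matrix $(\tanh\beta_{ij})$ has top eigenvalue below one, and also treat some multi-state systems. There are strong multi-state results on graphs of girth five \cite{CL26} and for colorings and antiferromagnetic Potts models \cite{B26}. Less is known about projection, which is a semidefinite program. Recent methods for convex objectives whose terms involve two variables each give times of the form $\tilde O(m+n\sqrt m)$, for $m$ terms \cite{TS26}. We know of no published near-linear bound.

This paper makes two contributions. The first is a mixing condition that determines the exact radius of the fast-mixing ball for each degree (Section \ref{sec:dep}). Its proof adapts known techniques, which are credited there. The second, and the main one, is that projection onto the ball reduces to polylogarithmically many minimum-cost flows, while a single projection solves a minimum-cost flow problem (Section \ref{sec:proj}). The algorithm needs no assumption on degrees or conditioning, returns an exactly feasible point, and also applies to the original constraint of \cite{LD14}.

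\section{Notation}

Let $G=(V,\mathcal E)$ be a simple graph with $n$ vertices, $m$ edges and degrees at most $\Delta$, where $\Delta\ge1$. Variable $i$ has $L_i\le L$ states, and
\[
p(x;\theta)\propto\exp\Big(\sum_i\theta^i(x_i)+\sum_{ij\in\mathcal E}\theta^{ij}(x_i,x_j)\Big),
\]
with all parameters finite. An unmarked norm is the Euclidean norm of the entries, and $\|\cdot\|_2$ is the spectral norm. Products, logarithms and inequalities of vectors are taken coordinatewise.

Two seminorms measure the strength of a table $\vartheta$:
\[
\bar R(\vartheta)=\frac12\max_{a,b,b'}|\vartheta_{ab}-\vartheta_{ab'}|,\qquad
J(\vartheta)=\frac14\max_{a,a',b,b'}|\vartheta_{ab}-\vartheta_{ab'}-\vartheta_{a'b}+\vartheta_{a'b'}|.
\]
We have $J\le\bar R$, and $J$ is unchanged by transposition or by adding univariate terms to the table. An Ising table is $\beta\sigma$ with $\sigma=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and on it both seminorms equal $|\beta|$. For $N\in\{J,\bar R\}$, let $N(\theta)$ be the symmetric $n\times n$ matrix with entry $N(\theta^{ij})$ for each edge $i<j$, and zero off the edges. We abbreviate $J_{ij}=J(\theta^{ij})$.

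\section{Background Theory on Mixing and Flows}

This section collects the main outside results that are needed. A step of Gibbs sampling picks a variable uniformly at random and redraws it from its conditional distribution.

\begin{defn}
The \textbf{mixing time} $\tau(\epsilon)$ is the least $t$ such that, from every initial state, the law after $t$ steps is within total variation distance $\epsilon$ of $p$.
\end{defn}

The dependency $R_{ij}$ is the largest change, in total variation, that altering $x_j$ can cause in the conditional law of $X_i$. Liu and Domke prove $R_{ij}\le\bar R(\theta^{ij})$, and their proof passes through $R_{ij}\le\tanh J_{ij}\le J_{ij}$. With the criterion of Hayes \cite{H06} and Dyer, Goldberg and Jerrum \cite{DGJ09}, this gives the result to be improved.

\begin{thm}[\cite{LD14}]\label{thm:old}
If $\|N(\theta)\|_2\le c<1$ for $N=\bar R$ or $N=J$, then $\tau(\epsilon)\le\lceil\frac{n}{1-c}\ln\frac n\epsilon\rceil$.
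\end{thm}

The spectral radius is monotone on nonnegative matrices and is at most any sub-multiplicative norm. Hence the ball $\|J(\theta)\|_2\le c$ contains the radius-$c$ set of \cite{LD14} for every choice of norm. A limit on all such statements comes from the following.

\begin{thm}[\cite{GM07}; see also \cite{MS13}]\label{thm:slow}
Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. With high probability over a random $\Delta$-regular graph, the zero-field Ising model with all couplings $\beta$ has $\tau(1/4)=e^{\Omega(n)}$.
\end{thm}

By a \emph{flow computation} we mean finding an exact minimum-cost flow in a directed graph with integer data.

\begin{thm}[\cite{BCK23}, derandomizing \cite{CKL22}]\label{thm:flow}
A flow computation with $k$ arcs, demands and capacities bounded by $U$, and costs bounded by $C$ takes deterministic time $k^{1+o(1)}\log U\log C$.
\end{thm}

Optimal integer dual potentials are shortest-path distances in the residual graph, so they can be found from the flow in deterministic near-linear time \cite{Li25}. We also use that rational convex quadratic programs are exactly solvable in polynomial time \cite{KTK80}.

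\section{A Sharper Dependency Condition}\label{sec:dep}

The bound $R_{ij}\le\tanh J_{ij}$ is attained by Ising models, so it cannot be lowered. Nevertheless, mixing is controlled by the smaller matrix
\[
S_{ij}(\theta)=\frac{\tanh J_{ij}}{1+\tanh J_{ij}}=\frac{1-e^{-2J_{ij}}}{2}.
\]

\begin{thm}\label{thm:mix}
Suppose $\|S(\theta)\|_2\le1-\delta$ with $\delta>0$, and $\|J(\theta)\|_2\le c$. Put $C=(2\Delta e^{1+4c})^{\lceil1/\delta\rceil}$. Then, for all alphabets, all univariate terms and all $\epsilon\in(0,1)$,
\[
\tau(\epsilon)\le\Big\lceil n\ln\frac{2n}{\epsilon}\Big\rceil+\Big\lceil Cn\ln\frac{24(1+c)n}{\epsilon^2}\Big\rceil .
\]
\end{thm}

The proof is in Appendix \ref{app:mix}. It changes one edge at a time, as in \cite{GMP05,W06}, and sums the resulting walks with the Bethe Hessian, as \cite{SKZ17} did for Ising ferromagnets. The passage to mixing uses entropic independence \cite{AJK22} and the shattering argument of \cite{CLV21}.

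The condition on $S$ is not convex in $\theta$. It does, however, identify the best radius for the convex condition.

\begin{cor}\label{cor:radius}
Let $\Delta\ge3$ and $c_\Delta=\frac\Delta2\ln\frac{\Delta}{\Delta-2}$. If $c<c_\Delta$, every pairwise MRF with degrees at most $\Delta$ and $\|J(\theta)\|_2\le c$ has $\tau(\epsilon)=O_{\Delta,c}(n\ln(2n/\epsilon))$. If $c>c_\Delta$, there are such MRFs with $\|\bar R(\theta)\|_2=\|J(\theta)\|_2=c$ and $\tau(1/4)=e^{\Omega(n)}$.
\end{cor}

\begin{proof}
The function $(1-e^{-2u})/2$ is concave and increasing, and vanishes at zero. It therefore lies below its tangent $\alpha_0+\alpha_1u$ at $u=c/\Delta$, and $\alpha_0,\alpha_1\ge0$. The adjacency matrix has norm at most $\Delta$, so
\[
\|S(\theta)\|_2\le\alpha_0\Delta+\alpha_1c=\tfrac\Delta2\big(1-e^{-2c/\Delta}\big).
\]
This is below one when $c<c_\Delta$. For the converse, note that $\tanh(c_\Delta/\Delta)=1/(\Delta-1)$, and take $\beta=c/\Delta$ in Theorem \ref{thm:slow}.
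\end{proof}

For example, $c_3\approx1.648$ and $c_4\approx1.386$. The ball allows individual couplings well above the threshold for uniform couplings. For bounded-degree Ising ferromagnets, Theorem \ref{thm:mix} covers strictly more parameters than the condition of \cite{GSZ26}. For frustrated models the two conditions are incomparable, since $S$ ignores signs.

\section{Euclidean Projection Operator}\label{sec:proj}

Fix $N\in\{J,\bar R\}$ and any $c>0$. Given parameters $\psi$, the goal is to compute
\[
\proj_c(\psi)=\argmin_{\theta:\ \|N(\theta)\|_2\le c}\|\theta-\psi\|^2 .
\]
For $N=\bar R$ this is the symmetric spectral-norm program of \cite{LD14}, without their smoothing term. Univariate terms are unconstrained, so they stay fixed and are omitted from now on. Let $\ell$ be such that $nL\le2^\ell$, and such that $c$, the accuracy $\varepsilon$ and the entries of $\psi$ are ratios of $\ell$-bit integers.

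\begin{thm}\label{thm:proj}
On any graph, a deterministic algorithm finds $\theta$ with
\[
\|N(\theta)\|_2\le c,\qquad\|\theta-\proj_c(\psi)\|\le\varepsilon .
\]
It makes $O(L^2\ell^3)$ flow computations, each with $O((n+m)\ell)$ arcs and $O(\ell)$-bit data, and uses $(n+m)\,\mathrm{poly}(L,\ell)$ further time.
\end{thm}

By Theorem \ref{thm:flow}, the total time is $(n+m)^{1+o(1)}\mathrm{poly}(L,\ell)$. A recent preprint of Wice \cite{W26} announces a randomized near-linear flow algorithm. With it, the time becomes $\tilde O(n+m)\,\mathrm{poly}(L)$ for $\ell=O(\log n)$. Nothing else here depends on that preprint.

The use of flows cannot be avoided, even for binary variables.

\begin{thm}\label{thm:converse}
A feasible minimum-cost flow problem with $m\le2^\ell$ arcs and $\ell$-bit data can be solved exactly by one projection as in Theorem \ref{thm:proj}, plus $m\,\mathrm{poly}(\ell)$ time. The projection has $N=J$, $c=1$ and $O(\ell)$-bit data, and its input is a ferromagnetic Ising model with $O(m)$ edges.
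\end{thm}

The rest of this section derives the algorithm. Supporting lemmas, the accounting of rounding errors and the proof of Theorem \ref{thm:converse} are in the Appendix.

\subsection{Dual Representation}

One dual variable per vertex suffices. For an edge $e$ and $t\ge0$, define
\[
\vartheta_e(t)=\argmin_\vartheta\ \|\vartheta-\psi^e\|^2+2tN(\vartheta),\qquad z_e(t)=N(\vartheta_e(t)).
\]
This is a quadratic program of size $\mathrm{poly}(L)$. Put $\kappa=4L^2$.

\begin{lem}\label{lem:edge}
For $0\le t<t'$ we have $0\le z_e(t)-z_e(t')\le t'-t$. If $z_e(t')>0$, then also $z_e(t)-z_e(t')\ge(t'-t)/\kappa$. In particular, $z_e(t)=0$ for $t\ge\kappa z_e(0)$.
\end{lem}

For a vector $v>0$, let $\theta(v)$ have the tables $\vartheta_{ij}(v_iv_j)$. For an Ising model with $N=J$, this lowers each $|\beta_{ij}|$ by $v_iv_j/4$, stopping at zero. Define the \emph{slacks}
\[
s_i(v)=cv_i^2-\sum_{j\sim i}v_iv_j\,z_{ij}(v_iv_j).
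\]

\begin{thm}\label{thm:dual}
If $v>0$ and $s(v)\ge0$, then $\|N(\theta(v))\|_2\le c$ and $\|\theta(v)-\proj_c(\psi)\|^2\le\sum_is_i(v)$.
\end{thm}

\begin{proof}
The matrix $Z=N(\theta(v))$ is symmetric and nonnegative, and $Zv\le cv$. So $\|Z\|_2\le c$. Let
\[
\Lambda(\theta)=\|\theta-\psi\|^2+v^T(N(\theta)-cI)v,\qquad\theta^*=\proj_c(\psi).
\]
The function $\Lambda$ separates over the edges, is minimized by $\theta(v)$, and is $\|\theta\|^2$ plus a convex function. Therefore
\[
\Lambda(\theta(v))+\|\theta^*-\theta(v)\|^2\le\Lambda(\theta^*)\le\|\theta^*-\psi\|^2\le\|\theta(v)-\psi\|^2=\Lambda(\theta(v))+\sum_is_i(v).\qedhere
\]
\end{proof}

It remains to make all slacks small and positive. For $\mu>0$, consider
\[
F_\mu(v)=c\|v\|^2+\sum_{ij\in\mathcal E}g_{ij}(v_iv_j)-2\mu\sum_i\ln v_i,\qquad g_e(t)=2\int_t^\infty z_e(u)\,du .
\]
Since $g_e\ge0$, this function has a minimizer $v^\mu>0$. Since $v_i\,\partial_iF_\mu=2(s_i-\mu)$, every slack at $v^\mu$ equals $\mu$.

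Each $g_e$ is convex and nonincreasing, and the geometric mean is concave. So the first two terms of $F_\mu$ are convex in the variables $v_i^2$. Bounding them below by their tangent at $v^\mu$ in these variables gives
\begin{equation}\label{eq:growth}
F_\mu(v^\mu e^x)-F_\mu(v^\mu)\ge\mu\sum_i(e^{2x_i}-1-2x_i)\ge\mu\|x\|^2\qquad\text{if }\|x\|_\infty\le\tfrac14 .
\end{equation}

\subsection{Stability of the Dual Path}

A generic interior-point method reduces $\mu$ by a factor that tends to one as the dimension grows. The next lemma permits a factor independent of the graph.

\begin{lem}\label{lem:stable}
If $v,v'>0$ have positive slacks, then $\|\ln v-\ln v'\|_\infty\le\frac12\|\ln s(v)-\ln s(v')\|_\infty$.
\end{lem}

\begin{proof}
Call the left side $\rho$. After exchanging $v$ and $v'$ if necessary, $v'_i=e^\rho v_i$ for some $i$. Then $v'_iv'_j\ge v_iv_j$ and $v'_j/v'_i\le v_j/v_i$ for all $j$. As $z_{ij}$ is nonnegative and nonincreasing,
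\[
\frac{s_i(v')}{(v'_i)^2}=c-\sum_{j\sim i}z_{ij}(v'_iv'_j)\frac{v'_j}{v'_i}\ge c-\sum_{j\sim i}z_{ij}(v_iv_j)\frac{v_j}{v_i}=\frac{s_i(v)}{v_i^2}.
\]
Hence $s_i(v')\ge e^{2\rho}s_i(v)$.
\end{proof}

If the $z_e$ were constants, finding $v^\mu$ would be symmetric $M$-matrix scaling. Vladu \cite{V25} exploits the stability of that problem's central path, and Liu, Sidford and Tu \cite[Appendix A]{LST26} solve it by convex flows. Here the matrix varies with $v$, and not smoothly.

\subsection{Reduction to Flows}\label{sec:phase}

Flows can minimize the following kind of function.

\begin{lem}\label{lem:oracle}
Let $X\subset[-2,2]^n$ be a box with sides at least $2^{-\ell}$. Let $\Phi$ be a sum of $k$ terms, with $n+k\le2^\ell$. Suppose each term is a function of one form $x_i$, $x_i+x_j$ or $x_i-x_j$, and is convex and $2^\ell$-Lipschitz on the range of that form over $X$. Then $\Phi$ can be minimized over $X$ to additive error $2^{-\ell}$ with $O(\ell)$ flow computations, each with $O((n+k)\ell)$ arcs and $O(\ell)$-bit data. The remaining work is $O(k\ell^2)$ evaluations of single terms to $O(\ell)$ bits, and $(n+k)\,\mathrm{poly}(\ell)$ time.
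\end{lem}

The obstacle is that $F_\mu$ is convex in the variables $v_i^2$, but has the required form only in the variables $\ln v_i$, where it is not convex. We isolate the nonconvex part as a quadratic form.

Let $r=1+\frac1{8\kappa}$, so that $r^4\le1+1/\kappa\le2$. Call $v$ \emph{$\mu$-centered} if $\mu/r\le s_i(v)\le r\mu$ for all $i$. A \emph{phase} receives an $r\mu$-centered vector $w$ and returns a $\mu$-centered one. By Lemma \ref{lem:stable}, $v^\mu$ lies in the box
\[
\mathcal B=\{v:\ w/r\le v\le rw\}.
\]
On each edge put $\hat z_{ij}=z_{ij}(r^2w_iw_j)$, the least value of $z_{ij}(v_iv_j)$ over $\mathcal B$. Let $\hat Z$ be the symmetric matrix of these values, and let $A=cI-\hat Z$. Then
\begin{equation}\label{eq:Aw}
w_i(Aw)_i\ge s_i(w)\ge\mu .
\end{equation}
Moreover, $F_\mu(v)=v^TAv+h(\ln v)$, where
\[
h(x)=\sum_{ij\in\mathcal E}h_{ij}(x_i+x_j)-2\mu\sum_ix_i,\qquad h_{ij}(\xi)=g_{ij}(e^\xi)+2\hat z_{ij}e^\xi .
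\]

\begin{lem}\label{lem:split}
Each $h_{ij}$ is convex and nonincreasing on the range of $\ln(v_iv_j)$ over $\mathcal B$.
\end{lem}

\begin{proof}
Drop the subscripts and let $\bar t=r^2w_iw_j$. The product $t=v_iv_j$ ranges over $[r^{-4}\bar t,\bar t]$. The derivative of $h_{ij}$ at $\ln t$ is $-2q(t)$, where $q(t)=t(z(t)-z(\bar t))\ge0$. It remains to show that the Lipschitz function $q$ is nonincreasing. If $z(t)=0$, then $q$ vanishes on $[t,\bar t]$. At almost every other $t$, Lemma \ref{lem:edge} gives
\[
q'(t)=z(t)-z(\bar t)+tz'(t)\le(\bar t-t)-t/\kappa\le0 .\qedhere
\]
\end{proof}

For the quadratic part, expanding both sides verifies that for all vectors $u,y$,
\begin{equation}\label{eq:ground}
(uy)^TA(uy)=\sum_iu_i(Au)_i\,y_i^2+\sum_{ij\in\mathcal E}\hat z_{ij}u_iu_j(y_i-y_j)^2 .
\end{equation}
With $u>0$ and $y=e^x$, the first sum is convex in $x$ provided $Au\ge0$. A \emph{round} starts from $v\in\mathcal B$, first arranges this sign condition, and then uses it.

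\begin{enumerate}
\item \textbf{Lift.} Let $u$ minimize $u^TAu$ subject to $v\le u\le rw$.
\item \textbf{Descend.} Let $x$ minimize $\Gamma(x)+2Q(x)$ subject to $ue^x\in\mathcal B$, where
\[
\Gamma(x)=\sum_iu_i(Au)_i\,e^{2x_i}+h(\ln u+x),\qquad Q(x)=\sum_{ij\in\mathcal E}\hat z_{ij}u_iu_j(x_i-x_j)^2 .
\]
Return $v^+=ue^x$.
\end{enumerate}

\begin{lem}\label{lem:round}
The lift satisfies $Au\ge0$ and $F_\mu(u)\le F_\mu(v)$. From any $u\in\mathcal B$ with $Au\ge0$, the descent gives
\[
F_\mu(v^+)-F_\mu(v^\mu)\le\tfrac34\big(F_\mu(u)-F_\mu(v^\mu)\big).
\]
Both steps minimize over a box a sum of convex functions of single variables, sums of two, and differences of two.
\end{lem}

\begin{proof}
If $u_i<rw_i$, optimality gives $(Au)_i\ge0$. If $u_i=rw_i$, then $(Au)_i\ge r(Aw)_i>0$, because $u\le rw$ and $A$ is nonpositive off the diagonal. The lift does not increase the quadratic form. It does not increase $h$ either, since $u\ge v$ and $h$ is nonincreasing in every coordinate.

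Now let $u\in\mathcal B$ with $Au\ge0$. All terms of $\Gamma$ are convex, by Lemma \ref{lem:split}. Feasible $x$ have $|x_i|\le2\ln r$, so $(e^{x_i}-e^{x_j})^2$ is within a factor $r^4\le2$ of $(x_i-x_j)^2$. By \eqref{eq:ground},
\[
\Gamma(x)+\tfrac12Q(x)\le F_\mu(ue^x)\le\Gamma(x)+2Q(x).
\]
Let $x^*=\ln(v^\mu/u)$. The point $x^*/4$ is feasible, so
\[
F_\mu(v^+)\le\Gamma(x^*/4)+\tfrac18Q(x^*)\le\tfrac34\Gamma(0)+\tfrac14\big(\Gamma(x^*)+\tfrac12Q(x^*)\big)\le\tfrac34F_\mu(u)+\tfrac14F_\mu(v^\mu).
\]
The descent visibly has the stated form. So does the lift in the variable $y=u/w$, by \eqref{eq:Aw} and by \eqref{eq:ground} with base point $w$.
\end{proof}

\paragraph{The algorithm.} Set every $w_i$ to $w_0=1+\lceil\kappa\max_ez_e(0)\rceil$, and set $\mu=cw_0^2$. By Lemma \ref{lem:edge}, all slacks equal $\mu$. While $nr\mu>\varepsilon^2$, divide $\mu$ by $r$, run $O(\ell)$ rounds starting from $v=w$, and replace $w$ by the result. Finally, output $\theta(w)$. Appendix \ref{app:precision} completes the proof of Theorem \ref{thm:proj}.

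\section{Conclusions}

For maximum degree $\Delta$, the fast-mixing spectral ball extends to radius $c_\Delta$ and no further. For bounded alphabets, projecting onto it costs the same as minimum-cost flow, up to polylogarithmic factors. The operator can serve as the projection step in divergence minimization \cite{LD14} or in learning \cite{D15}.

These are asymptotic results, and the algorithm has not been implemented. The constant in Theorem \ref{thm:mix} is large, so Theorem \ref{thm:old} remains the better bound for $c<1$. We have not treated the boundary $c=c_\Delta$, or projection onto sets that exploit the signs of the couplings.

\appendix
\section{Appendix}

\subsection{Proof of the Mixing Bound}\label{app:mix}

Assume the hypotheses of Theorem \ref{thm:mix}. Write $T_{ij}=\tanh J_{ij}$ and $K=\lceil1/\delta\rceil$. A \emph{model on $U\subseteq V$} is an MRF on $U$ with the given tables on the edges inside $U$, and arbitrary univariate terms. Conditioning $p$ on the variables outside $U$ gives such a model.

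For distinct $i,k\in U$, let $I^U_{ik}$ be the supremum, over models on $U$ and states $a,a'$, of the total variation distance between the laws of $X_k$ given $X_i=a$ and given $X_i=a'$. Put $I^U_{kk}=1$.

\begin{lem}\label{lem:rec}
For $i\ne k$, we have $I^U_{ik}\le\sum_{j\in U,\,j\sim i}T_{ij}\,I^{U\setminus i}_{jk}$.
\end{lem}

\begin{proof}
Suppose the likelihood ratio of two distinct distributions has minimum $\alpha$ and maximum $\beta$. Bound the convex function $(u-1)_+$ by its chord on $[\alpha,\beta]$, and use $1+\alpha\beta\ge2\sqrt{\alpha\beta}$. This shows that their distance is at most
\[
\frac{(\beta-1)(1-\alpha)}{\beta-\alpha}\le\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}=\tanh\Big(\frac14\ln\frac\beta\alpha\Big).
\]

The laws given $X_i=a$ and $X_i=a'$ are models on $U\setminus i$. Pass from one to the other by replacing $\theta^{ij}(a,\cdot)$ with $\theta^{ij}(a',\cdot)$, one neighbor $j$ at a time. Such a replacement multiplies the density by a function of $x_j$ whose logarithm has range at most $4J_{ij}$. It thus moves the law of $X_j$ by at most $T_{ij}$, and preserves the law of $X_k$ given $X_j$. So it moves the law of $X_k$ by at most $T_{ij}I^{U\setminus i}_{jk}$. Now sum over $j$.
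\end{proof}

The Bethe Hessian $H$ has entries
\[
H_{ii}=1+\sum_{j\sim i}\frac{T_{ij}^2}{1-T_{ij}^2},\qquad H_{ij}=-\frac{T_{ij}}{1-T_{ij}^2}\quad(i\ne j).
\]
It equals $I-S$ plus the graph Laplacian with weights $T_{ij}^2/(1-T_{ij}^2)$, so $H\succeq\delta I$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $H^{-1}\ge0$ entrywise.

\begin{lem}\label{lem:bethe}
For all $U$ and all $i,k\in U$, we have $I^U_{ik}\le(H^{-1})_{ik}$.
\end{lem}

\begin{proof}
Let $y\ge0$ be column $k$ of $H^{-1}$. For $i\sim j$, put $m_{ij}=(y_j-T_{ij}y_i)/(1-T_{ij}^2)$. The equations $(Hy)_j=\mathbf 1_{j=k}$ and the identity $y_j=m_{ij}+T_{ij}m_{ji}$ give
\begin{equation}\label{eq:msg}
y_j=\mathbf 1_{j=k}+\sum_{l\sim j}T_{jl}m_{jl},\qquad m_{ij}=\mathbf 1_{j=k}+\sum_{l\sim j,\ l\ne i}T_{jl}m_{jl}.
\end{equation}
If $m_{ij}<0$, then $y_j<y_i$, and by \eqref{eq:msg} some $m_{jl}$ is also negative. Continuing gives an infinite walk along which $y$ strictly decreases, which is impossible. So all $m_{ij}\ge0$.

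We show by induction on $|U|$ that
\[
I^U_{ik}\le\mathbf 1_{i=k}+\sum_{j\in U,\,j\sim i}T_{ij}m_{ij}.
\]
This is clear for $i=k$. For $i\ne k$ and a neighbor $j\in U$ of $i$, the induction hypothesis and \eqref{eq:msg} give $I^{U\setminus i}_{jk}\le m_{ij}$. Lemma \ref{lem:rec} then completes the step. Finally, the right side is at most $y_i$ by \eqref{eq:msg}.
\end{proof}

\begin{lem}\label{lem:sub}
For any model $q$ on $U$ and any distribution $\nu$ on the same space, the univariate marginals satisfy $\sum_{i\in U}\KL(\nu_i\|q_i)\le K\,\KL(\nu\|q)$.
\end{lem}

\begin{proof}
In any model on $U$, the squared maximal correlation of $X_i$ and $X_k$, if nonzero, is an eigenvalue of $f\mapsto\E[\E[f(X_k)\mid X_i]\mid X_k]$ with a nonconstant eigenfunction. This map multiplies $\max f-\min f$ by at most $I^U_{ik}I^U_{ki}$. By Lemma \ref{lem:bethe}, the maximal correlation is therefore at most $(H^{-1})_{ik}$. Since $\|H^{-1}\|_2\le K$, for all functions $f_i$,
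\begin{equation}\label{eq:var}
\Var\sum_if_i(X_i)\le K\sum_i\Var f_i(X_i).
\end{equation}

For positive functions $\lambda_i$, let $\Psi(\lambda)=\ln\E_q\prod_i\lambda_i(X_i)^{1/K}$. Its second derivative in the direction $(\lambda_if_i)_i$ is
\[
K^{-2}\Var\sum_if_i(X_i)-K^{-1}\sum_i\E f_i(X_i)^2,
\]
with moments taken in the model proportional to $q\prod_i\lambda_i^{1/K}$. By \eqref{eq:var}, $\Psi$ is concave. Its tangent at $\lambda=1$ gives $\Psi(\lambda)\le K^{-1}\sum_i(\E_q\lambda_i-1)$.

By continuity we may assume $\nu>0$. Take $\lambda_i=\nu_i/q_i$, so that $\Psi(\lambda)\le0$. Now apply the variational inequality $\E_\nu\phi\le\KL(\nu\|q)+\ln\E_qe^\phi$ to $\phi=K^{-1}\sum_i\ln\lambda_i$.
\end{proof}

For the rest of this subsection, move the first row and column of every table into the univariate terms. This preserves $p$ and $J$, and ensures $|\theta^{ij}(a,b)|\le4J_{ij}$. Testing $J(\theta)$ on the indicator vector of a set $W$ then gives
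\begin{equation}\label{eq:energy}
\Big|\sum_{ij\in\mathcal E,\ i,j\in W}\theta^{ij}(x_i,x_j)\Big|\le2c|W|.
\end{equation}
For $f\ge0$, let $\Ent f=\E_p[f\ln f]-\E_pf\ln\E_pf$. Let $D_U=\E_p\Ent(f\mid X_{V\setminus U})$ be the average of the same quantity under the conditional laws, so that $D_V=\Ent f$.

\begin{lem}\label{lem:AT}
$\Ent f\le C\sum_iD_{\{i\}}$.
\end{lem}

\begin{proof}
Let $U$ contain each vertex independently with probability $\zeta=(2\Delta e^{1+4c})^{-1}$. We bound $\E D_U$ from both sides.

For a fixed set $W$, the chain rule and Lemma \ref{lem:sub} give $\sum_{i\in W}(D_W-D_{W\setminus i})\le KD_W$. The averages $d_k$ of $D_W$ over $|W|=k$ thus satisfy $d_{k-1}\ge(1-K/k)d_k$. If $n\ge K$, this yields $d_k\ge\binom kK\binom nK^{-1}d_n$. Since $\E\binom{|U|}K=\zeta^K\binom nK$, we get
\[
\E D_U\ge\zeta^K\Ent f .
\]
If $n<K$, the same bound follows from $\Pr(U=V)\ge\zeta^K$.

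Given $X_{V\setminus U}$, the connected components $W$ of $U$ are independent. Tensorization of entropy for product measures gives $D_U\le\sum_WD_W$. By \eqref{eq:energy}, the conditional law on $W$ has a density with respect to a product measure whose maximum is at most $e^{4c|W|}$ times its minimum. An entropy is the infimum over constants $g>0$ of the mean of $f\ln(f/g)-f+g\ge0$. An averaged conditional entropy is the same infimum over functions $g$ of the conditioned variables. Changing measure to the product, tensorizing and changing back (the Holley--Stroock argument) therefore gives
\[
D_W\le e^{4c|W|}\sum_{i\in W}D_{\{i\}} .
\]
At most $(e\Delta)^k$ connected sets of size $k$ contain a given vertex \cite{BCKL13}. Hence
\[
\E D_U\le\sum_iD_{\{i\}}\sum_{k\ge1}(e\Delta\zeta e^{4c})^k=\sum_iD_{\{i\}} .
\]
The lemma follows because $C=\zeta^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
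Let $f$ be the density of the current law with respect to $p$. Updating site $i$ lowers $\Ent f$ by $D_{\{i\}}$. By convexity and Lemma \ref{lem:AT}, one random update multiplies the KL-divergence to $p$ by at most $1-1/(Cn)$.

Let $\pi$ be the product distribution given by the univariate terms. By \eqref{eq:energy}, $p\ge e^{-4cn}\pi$. Whatever the past, an update of $i$ selects $a$ with probability at most $\pi_i(a)\exp(8\sum_jJ_{ij})$.

Except with probability $\epsilon/2$, every site is updated in the first $\lceil n\ln(2n/\epsilon)\rceil$ steps. Fix a sequence of sites with this property. To end at $x$, the last update of each $i$ must select $x_i$. This has probability at most $e^{8cn}\pi(x)\le e^{12cn}p(x)$. So the conditional law has KL-divergence at most $12cn$ to $p$. The remaining steps reduce it below $\epsilon^2/2$, and Pinsker's inequality bounds the conditional distance by $\epsilon/2$.
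\end{proof}

\subsection{Proof of the Single-Edge Bounds}

\begin{proof}[Proof of Lemma \ref{lem:edge}]
Let $P$ be the orthogonal projection onto the orthogonal complement of the kernel of $N$. We first check that
\begin{equation}\label{eq:sandwich}
N(\vartheta)\le\|\vartheta\|,\qquad\|P\vartheta\|\le2L\,N(\vartheta).
\end{equation}
The first bound holds since $N(\vartheta)\le\max|\vartheta_{ab}|$. For $N=\bar R$, the map $P$ subtracts row means, leaving entries of size at most $2\bar R(\vartheta)$. For $N=J$, it centers both rows and columns. The mean square of $\vartheta_{ab}-\vartheta_{ab'}-\vartheta_{a'b}+\vartheta_{a'b'}$ over all four indices then equals $4\|P\vartheta\|^2/(L_iL_j)$, and it is at most $16J(\vartheta)^2$. This proves \eqref{eq:sandwich}.

Write $\vartheta,z$ and $\vartheta',z'$ for the values at $t$ and $t'$. Optimality gives $\psi^e-\vartheta=tu$ for a subgradient $u$ of $N$ at $\vartheta$. Thus $\langle u,\vartheta\rangle=z$ and $|\langle u,\cdot\rangle|\le N$. Define $u'$ likewise, and let $d=\vartheta-\vartheta'=t'u'-tu$. Then
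\[
(z-z')^2\le\|d\|^2=t'\langle u',d\rangle-t\langle u,d\rangle\le(t'-t)(z-z'),
\]
which proves the first claim. Since $u$ and $u'$ are orthogonal to the kernel of $N$,
\[
(t'-t)z'\le\langle d,\vartheta'\rangle=\langle d,P\vartheta'\rangle\le2Lz'\|d\| .
\]
If $z'>0$, then $\|d\|^2\ge(t'-t)^2/\kappa$, and the second claim follows from the previous display. Taking $t=0$ gives the last claim.
\end{proof}

\subsection{Proof of the Flow Subroutine}

This argument combines three standard devices: doubling the variables \cite{HMNT93}, flow duality for convex functions of differences \cite{AHO03}, and iterative refinement (compare \cite{AKPS19}).

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Let $\gamma=2^{-C_0\ell}$ for a large integer constant $C_0$. Shrink $X$ so that its endpoints lie in $\gamma\mathbb Z$. This changes the minimum by $O(k2^\ell\gamma)$.

\emph{Removing sums.} Use variables $x^+\in X$ and $x^-\in-X$, and make the replacements
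\begin{align*}
\phi(x_i)&\to\tfrac12\phi(x_i^+)+\tfrac12\phi(-x_i^-),\\
\phi(x_i+x_j)&\to\tfrac12\phi(x_i^+-x_j^-)+\tfrac12\phi(x_j^+-x_i^-),\\
\phi(x_i-x_j)&\to\tfrac12\phi(x_i^+-x_j^+)+\tfrac12\phi(x_j^--x_i^-).
\end{align*}
The new objective equals $\Phi(x)$ at $(x,-x)$, and is at least $\Phi((x^+-x^-)/2)$ by convexity. After adding a variable fixed at zero, we may therefore assume that every term is a function of a difference.

\emph{Interpolation.} Let $x$ be the current point, on the grid of spacing $\gamma$. Consider a term $\phi$ with current argument $t$. Let $\tilde\phi\ge\phi$ interpolate it linearly at $t$, at the endpoints of its range, and at all points $t\pm2^j\gamma$, $j\ge0$, in the range. There are $O(\ell)$ nodes. Whenever $t+d$ is in the range,
\begin{equation}\label{eq:half}
\tilde\phi(t+d/2)\le\tfrac12\phi(t)+\tfrac12\phi(t+d)+2^\ell\gamma .
\end{equation}
For $|d|<\gamma$ this follows from the Lipschitz bound. Otherwise there is a node $t+d'$ with $d'$ between $d/2$ and $d$, and convexity gives
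\[
\frac{\tilde\phi(t+d/2)-\phi(t)}{|d|/2}\le\frac{\phi(t+d')-\phi(t)}{|d'|}\le\frac{\phi(t+d)-\phi(t)}{|d|}.
\]

\emph{Solving the interpolated problem.} Approximate each slope of $\tilde\phi$ within $\gamma$ by a multiple of $\gamma$. Take running maxima, which keeps the slopes nondecreasing and the errors at most $\gamma$. Up to an additive constant, this changes $\tilde\phi$ by $O(\gamma)$. Extend the result linearly outside its range. Enforce the box by hinge penalties whose weight exceeds the sum of all Lipschitz constants. With $x=\gamma\xi$, and after scaling, the problem becomes
\[
\min_\xi\ \sum_ib_i\xi_i+\sum_aU_a(\xi_{i_a}-\xi_{j_a}-C_a)_+ ,
\]
with $O(\ell)$-bit integers $b_i$, $C_a$ and $U_a\ge0$. The objective is invariant under shifting all coordinates, so the fixed variable may be freed and normalized afterwards.

Write each hinge as $\max_{0\le f_a\le U_a}f_a(\xi_{i_a}-\xi_{j_a}-C_a)$. This exhibits the problem as the linear programming dual of a minimum-cost flow with capacities $U_a$, costs $C_a$ and demands $b_i$. Optimal integer potentials give a minimizer $x'$ on the grid.

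\emph{Convergence.} Let $x^*$ minimize $\Phi$ over the shrunken box. Compare $x'$ with $(x+x^*)/2$, and use $\tilde\phi\ge\phi$ and \eqref{eq:half}. This gives
\[
\Phi(x')-\Phi(x^*)\le\tfrac12\big(\Phi(x)-\Phi(x^*)\big)+O(k2^\ell\gamma).
\]
The initial gap is $O(k2^\ell)$, so $O(\ell)$ repetitions suffice.
\end{proof}

\subsection{Proof of the Projection Theorem}\label{app:precision}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
There are $O(\kappa\ell)$ phases, and $\mu$ stays between $2^{-O(\ell)}$ and $2^{O(\ell)}$. The same bounds hold for the coordinates of a centered vector $w$. Indeed, $tz_e(t)\le\kappa z_e(0)^2$ by Lemma \ref{lem:edge}, so
\[
s_i(w)\le cw_i^2\le c\|w\|^2\le\sum_js_j(w)+2\kappa\sum_ez_e(0)^2 .
\]
Consequently, on the boxes of a phase, $F_\mu$, the slacks and all terms of both steps are $2^{O(\ell)}$-Lipschitz. The initial gap $F_\mu(w)-F_\mu(v^\mu)$ is $2^{O(\ell)}$.

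Run each step to error $\eta=2^{-C_1\ell}$, using Lemma \ref{lem:oracle} with a constant multiple of $\ell$. The constant $C_1$ is chosen last, and the factors $2^{O(\ell)}$ below do not depend on it.

Before a lift, lower each $v_i$ to at most $(r-\eta)w_i$. This makes the sides of the box for $y=u/w$ at least $\eta$, and changes $F_\mu$ by at most $2^{O(\ell)}\eta$. By \eqref{eq:Aw} and \eqref{eq:ground}, the objective of the lift has Hessian at least $2\mu I$ in $y$. So the computed $u$ is within $2^{O(\ell)}\sqrt\eta$ of the exact lift, and $(Au)_i\ge-2^{O(\ell)}\sqrt\eta$.

Replace $u$ by $(1-\lambda)u+\lambda rw$. Since $(Aw)_i\ge\mu/w_i$, a weight $\lambda=2^{O(\ell)}\sqrt\eta$ makes $Au\ge0$ hold exactly. The new point lies in $\mathcal B$ and satisfies $F_\mu(u)\le F_\mu(v)+2^{O(\ell)}\sqrt\eta$.

Now descend, and round the result within $\eta$ to a dyadic point of $\mathcal B$. By Lemma \ref{lem:round}, whose proof carries additive errors through unchanged,
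\[
F_\mu(v^+)-F_\mu(v^\mu)\le\tfrac34\big(F_\mu(v)-F_\mu(v^\mu)\big)+2^{O(\ell)}\sqrt\eta .
\]
After $O(C_1\ell)$ rounds the gap is $2^{O(\ell)}\sqrt\eta$. Since $2\ln r\le\frac14$, inequality \eqref{eq:growth} applies and gives $|s_i(v)-\mu|\le2^{O(\ell)}\eta^{1/4}$. For $C_1$ large enough, $v$ is $\mu$-centered, as required.

At termination the slacks are positive and sum to at most $nr\mu\le\varepsilon^2$. The vector $w$ is rational, so $\theta(w)$ can be computed exactly. Theorem \ref{thm:dual} gives both guarantees.

There are $O(\kappa\ell)$ phases of $O(\ell)$ rounds, and each round makes $O(\ell)$ flow computations. By the envelope theorem, $-g_e(t)$ differs by a constant from the optimal value of the program defining $\vartheta_e(t)$. Every term can therefore be evaluated, up to an irrelevant constant, in time $\mathrm{poly}(L,\ell)$. This gives the stated cost.
\end{proof}

\subsection{Proof of the Converse Reduction}

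\begin{proof}[Proof of Theorem \ref{thm:converse}]
The standard removal of capacities \cite[Section 2.4]{AMO93} turns the instance into a transportation problem of size $O(m)$. That is, we have a bipartite graph on $n$ vertices with positive integers $b_i$, and must maximize $\sum_e\omega_ef_e$ over $f\ge0$ subject to
\[
d_i(f):=\sum_{e\ni i}f_e=b_i .
\]
The total flow is fixed, so we may assume that the profits $\omega_e$ are integers in $[0,W]$, with $W\ge1$. Let $B=\sum_ib_i$, and let $f^\circ$ attain the optimum $\mathrm{OPT}$, an integer. Shortest paths in the residual graph give a dual solution $y$ with
\[
y_i+y_j\ge\omega_{ij},\qquad\sum_ib_iy_i=\mathrm{OPT},\qquad|y_i|\le nW .
\]
Below, $O^*$ hides a fixed polynomial in $nWB$, and $\eta$ is a sufficiently small inverse polynomial in $nWB$.

Put $a_{ij}=\sqrt{b_ib_j}\,e^{\eta\omega_{ij}}$ and $\psi^{ij}=\eta^{-2}a_{ij}\sigma$. Project $\psi$ to accuracy $\eta^2$, obtaining $\theta$. Rounding $\psi$ within $\eta^2$ to rationals is harmless, because projection is $1$-Lipschitz. Let $Z=J(\theta)$, with edge entries $z_e$.

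The matrix with entries $z^\circ_{ij}=f^\circ_{ij}/\sqrt{b_ib_j}$ fixes the positive vector $\sqrt b$, so it has norm one. Thus $\theta^\circ=(z_e^\circ\sigma)_e$ is feasible, and $\|\theta^\circ\|^2\le2n$. Comparing distances to $\psi$ gives $\langle\psi,\proj_1(\psi)\rangle\ge\langle\psi,\theta^\circ\rangle-n$. Since $\langle\sigma,\vartheta\rangle\le4J(\vartheta)$ for every $2\times2$ table,
\[
\sum_ea_ez_e\ge\sum_ea_ez_e^\circ-O^*(\eta^2)\ge\tfrac B2+\eta\,\mathrm{OPT}-O^*(\eta^2).
\]

Let $v_i=\sqrt{b_i}\,e^{\eta y_i}$. Then $v_iv_j\ge a_{ij}$ and $\frac12\|v\|^2=\frac B2+\eta\,\mathrm{OPT}+O^*(\eta^2)$. Subtracting gives
\[
\tfrac12v^T(I-Z)v+\sum_{ij\in\mathcal E}z_{ij}(v_iv_j-a_{ij})=O^*(\eta^2),
\]
and both terms are nonnegative. Define $f_{ij}=z_{ij}\sqrt{b_ib_j}$.

As $0\preceq I-Z\preceq2I$, the first term gives $\|(I-Z)v\|=O^*(\eta)$. Together with $\|v-\sqrt b\|=O^*(\eta)$, this yields $|d_i(f)-b_i|=O^*(\eta)$. The second term is at least $\eta\sum_{ij\in\mathcal E}f_{ij}(y_i+y_j-\omega_{ij})$. Hence
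\[
\sum_e\omega_ef_e\ge\sum_iy_id_i(f)-O^*(\eta)\ge\mathrm{OPT}-O^*(\eta).
\]
These estimates persist after truncating $f$ to $O(\ell)$ bits.

It remains to round. Let $M=W(B+n)+1$ and
\[
\Omega(f)=\sum_e\omega_ef_e-M\sum_i|d_i(f)-b_i| .
\]
For small $\eta$ we have $\Omega(f)>\mathrm{OPT}-1$. Add a source, a sink and a return arc, so that $f$ becomes a circulation in which each $d_i(f)$ is the flow on an arc. With $O(m\log n)$ operations, any circulation can be rounded to an integral one, moving each arc to its floor or ceiling, without decreasing a given linear objective \cite{KP15}. The function $\Omega$ is affine on this rounding range, because the $b_i$ are integers.

We obtain an integral $f'\ge0$ with $\Omega(f')>\mathrm{OPT}-1\ge-1$. Its profit is at most $W(B+n)$, so a violated constraint would force $\Omega(f')\le-1$. Thus $f'$ is feasible, and by integrality it is optimal.
\end{proof}

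\end{document}
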